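# Thickness and the Limits of Approximating Equal-Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Maximum-Equal-Flow problem, every vertex other than the source must send the same integral amount along each of its outgoing arcs. Srinathan et al. gave an approximation algorithm whose ratio is at least linear in the degree $r$ of the source. We determine how far this can be improved in networks of *width* $W\ge1$, where each source arc on its own can carry $W$ copies of its smallest non-zero equal-flow. For fixed $W$, the ratio $1+r/W$ is attainable and $(1-\varepsilon)r/W$ is NP-hard. The dependence on $r$ can often be replaced by a dependence on the *thickness* $K$, the largest value of these smallest flows. Unless NP = RP, the best ratio attainable in randomized polynomial time is $\Theta(K^{1/W})$ for acyclic networks, and $\Theta(K^{1/(W-1)})$ for general networks with $W\ge2$. The constants are absolute. For general networks with $W=1$, the ratio $(1-\varepsilon)r$ is NP-hard even at thickness $O(1/\varepsilon^2)$.

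## 1 Introduction

Picture a plant with several production lines that share their suppliers. Running a line sets off a cascade of demands in fixed proportions. Parts are indivisible, so a line that runs alone can do so only in multiples of a certain batch size. Lines that run together may manage with other amounts, because their fractional demands can add up to whole parts. How much output must a planner give up if the plan has to be computed efficiently? Does the loss depend on the number of lines, or on the size of the batches?

Srinathan, Goundan, Ashwin Kumar, Nandakumar and Pandu Rangan [8] introduced *equal-flows* to model production in fixed proportions. In their terminology, the lines are the *source arcs* and the batch size of a line is its *thickness*. They proved that finding a maximum equal-flow is NP-hard. They also gave an algorithm that solves a linear program and rounds the flow on the $i$-th source arc down to a multiple of a step $\kappa_i$. With $r$ source arcs, and provided that the rounded flow is non-zero, their bound on its ratio is $(r+1)\max_i\kappa_i/\min_i\kappa_i$. No matching lower bound was given. Meyers and Schulz [7] later proved strong inapproximability for the related problem in which arbitrary prescribed sets of arcs must carry equal integral flows.

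We study networks in which every line, running alone, can produce $W\ge1$ batches. This is the analogue of the usual no-bottleneck assumption. Let $K$ be the largest batch size. Unless NP = RP, the best ratios attainable in randomized polynomial time are as follows.

| Networks of width $W$ | In terms of $r$ ($W$ fixed) | In terms of $K$ |
|---|---|---|
| acyclic, $W\ge1$ | $(1\pm o(1))\,r/W$ | $\Theta(K^{1/W})$ |
| general, $W\ge2$ | $(1\pm o(1))\,r/W$ | $\Theta(K^{1/(W-1)})$ |
| general, $W=1$ | $(1\pm o(1))\,r$ | no function of $K$ |

Thus at width 1 the factor $r+1$ of [8] cannot be improved even in its leading constant. In the other cases there is a ratio independent of the size of the network, and cycles cost exactly one unit of width.

Section 3 proves that the flows of different source arcs can overlap in only linearly many patterns of each size. Section 4 proves the lower bounds by a single direct reduction. Section 5 uses the results of Section 3 to match them.

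## 2 The MAX-EQ-FLOW Problem at a Given Width

Let $N=(V,A,s,t,c)$ be a network with positive integer capacities, in which no arc enters the source $s$ or leaves the sink $t$. We assume that $t$ can be reached from every vertex. (A source arc that leads to a vertex without this property must carry zero flow, and can be discarded.) We subdivide the $r$ source arcs by new vertices $s_1,\dots,s_r$.

The vertices other than $s$ and $t$ are *inner*. For an inner vertex $v$, let $d(v)$ be its out-degree and $c(v)$ the least capacity of an arc leaving it. A *fractional equal-flow* assigns to each inner vertex the amount $f(v)\ge0$ that it sends along each outgoing arc, so that

$$d(v)f(v)=\sum_{(u,v)\in A}f(u)\qquad\text{for all inner }v\notin\{s_1,\dots,s_r\}.\tag{1}$$

Its *value* is $\sum_i f(s_i)$. It is *feasible* if $f\le c$, and it is an *equal-flow* if $f$ is integral.

**Definition 1 (MAX-EQ-FLOW).**
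*Instance:* A network $N$.
*Goal:* Find a feasible equal-flow of maximum value. This value is denoted by $\mathrm{OPT}$.

An algorithm has *ratio* $\alpha$ if it returns a feasible equal-flow of value at least $\mathrm{OPT}/\alpha$. For a randomized algorithm we use the expected value.

The random walk on $N$ ends at $t$ with probability one. Hence every choice of non-negative numbers $f(s_i)$ extends to exactly one solution of (1). This solution is non-negative and depends linearly on those numbers.

**Definition 2 (Thickness [8]).** The *thickness* $K_i$ of the $i$-th source arc is the least positive value of an equal-flow that uses no other source arc, capacities being ignored. This flow is denoted by $F_i$. The thickness of $N$ is $K=\max_iK_i$. For $R\subseteq\{1,\dots,r\}$ we write $K(R)=\sum_{i\in R}K_i$.

**Definition 3 (Width).** The *width* of $N$ is the largest integer $W$ such that $WF_i$ is feasible for every $i$.

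Both parameters can be computed in polynomial time by solving (1) and clearing denominators. We assume $W\ge1$ throughout.

Choosing a feasible sum of the $F_i$ is a packing integer program, so it is natural to try the known algorithms for such programs. Bansal et al. [1] obtain ratio $O(k^{1/W})$ when each column has at most $k$ non-zero entries. Chekuri, Quanrud and Torres [2] obtain $O((1+\Delta_1/W)^{1/(W-1)})$ for $W\ge2$, where $\Delta_1$ is the largest column sum after normalization.

Neither $k$ nor $\Delta_1$ is bounded in terms of $K$. A flow of thickness 1 may run down an arbitrarily long path, meeting a new source arc and a new capacity at every step. With cycles, even a single entry $F_i(v)$ can be arbitrarily larger than $K_i$. Ene, Har-Peled and Raichel [4] dispense with sparsity for 0/1 matrices whose submatrices have few distinct rows of small support. We show that equal-flows have a weighted form of this last property.

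## 3 Level Set Theory

Throughout this section we fix a set $R\subseteq\{1,\dots,r\}$. For an inner vertex $v$, let $z(v)=(F_i(v))_{i\in R}$. We call $F_i(v)$ the *load* of $i$ at $v$.

### 3.1 A Conservation Law

Let $\Pi$ be a finite set of non-negative integer vectors indexed by $R$. For each inner vertex $v$, choose $\pi_v\in\Pi$ maximizing $\pi\cdot z(v)$, and put $\pi_t=0$.

**Definition 4 (Loss).** The *loss* of an arc $(u,v)$ with $u\ne s$ is $(\pi_u-\pi_v)\cdot z(u)$.

**Lemma 1.** *The losses are non-negative integers, and their sum is $\sum_{i\in R}K_i\max_{\pi\in\Pi}\pi(i)$.*

*Proof:* The first assertion follows from the choice of $\pi_u$ and the integrality of the $F_i$. Summing over the arcs with $u\neq s$, and using (1) for the second identity, we get

$$\sum_{(u,v)}\pi_u\cdot z(u)=\sum_{v\text{ inner}}d(v)\,\pi_v\cdot z(v),\qquad 
\sum_{(u,v)}\pi_v\cdot z(u)=\sum_{\substack{v\text{ inner}\\ v\ne s_1,\dots,s_r}}d(v)\,\pi_v\cdot z(v).$$

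The difference is $\sum_i\pi_{s_i}\cdot z(s_i)$. Finally, $z(s_i)$ is $K_i$ times the $i$-th unit vector if $i\in R$, and is zero otherwise. □

### 3.2 Counting Level Sets

**Definition 5 (Level Pair).** A *level set* of $R$ at $v$ is a set $\{i\in R:F_i(v)\ge\theta\}$ with $\theta>0$. It may be empty. A *level pair* is a pair $(P,Q)$ of level sets at a common vertex, with $P\subseteq Q$ and $Q\ne\emptyset$.

**Theorem 1.** *For all $m$ and $n$, there are at most $2K(R)$ distinct level pairs with $|P|=m$ and $|Q|=n$.*

*Proof:* Let $\Pi$ consist of $0$ and all vectors $\mathbf 1_P+\mathbf 1_Q$ with $P,Q\subseteq R$, $|P|=m$ and $|Q|=n$. Fix a tree of arcs directed towards $t$ that spans the inner vertices.

Choose the vectors $\pi_u$ in order of distance from $t$ in this tree. If $(u,v)$ is the tree arc leaving $u$, take $\pi_u=\pi_v$ whenever $\pi_v$ is a maximizer at $u$. When it is not, the arc $(u,v)$ has loss at least 1. By Lemma 1 this happens at most $2K(R)$ times. So at most $2K(R)$ distinct non-zero vectors are chosen.

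Now let $(P,Q)$ be a level pair at $v$ with the given sizes. Every member of a level set has larger load than every non-member. Hence $\mathbf 1_P+\mathbf 1_Q$ is the unique maximizer at $v$, and it equals $\pi_v$. This non-zero vector determines $(P,Q)$. □

### 3.3 Margins in Acyclic Networks

In an acyclic network the count can be weighted by how clearly a level set stands out. An *antichain* is a set of inner vertices none of which can reach another.

**Definition 6 (Margin).** For a non-empty $P\subseteq R$, the *margin* of $P$ at $v$ is

$$\gamma_P(v)=\Big(\min_{i\in P}F_i(v)-\max_{l\in R\setminus P}F_l(v)\Big)^+,$$

where $x^+=\max(x,0)$ and an empty maximum is 0.

**Theorem 2.** *Let $N$ be acyclic and $1\le m\le |R|$. For each $m$-subset $P$ of $R$, let $Z_P$ be an antichain. Then $\sum_P\sum_{v\in Z_P}\gamma_P(v)\le3K(R)$.*

*Proof:* Append a dummy index whose flow and thickness are zero. At each inner vertex $v$, sort the indices by non-increasing load, with the dummy last, and let $T_k(v)$ be the set of the first $k$. Apply Lemma 1 to the indicator vectors of the $k$-sets, with $\pi_v=\mathbf 1_{T_k(v)}$. The resulting losses $\ell_k(u,v)$ have sum at most $K(R)$.

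For an inner vertex $v$, put

$$\eta_P(v)=d(v)\gamma_P(v)-\sum_{(u,v)\in A,\ u\ne s}\gamma_P(u).$$

We first show that

$$\sum_P\sum_v\eta_P(v)^+\le3K(R).\tag{2}$$

At a vertex $v$, only $P=T_m(v)$ can have positive margin, so only this set can contribute to (2). The vertices $s_1,\dots,s_r$ therefore contribute at most $K(R)$ in total.

At any other $v$, let $P=T_m(v)$, and let $i$ and $l$ be the indices in positions $m$ and $m+1$. By (1),

$$d(v)\gamma_P(v)=\sum_{(u,v)\in A}\big(F_i(u)-F_l(u)\big).$$

Fix an arc $(u,v)$. Compare, by their total loads at $u$, the set $T_{m-1}(v)=P\setminus\{i\}$ with the other sets obtained by removing one index from $P$. Likewise compare $T_{m+1}(v)=P\cup\{l\}$ with the other sets obtained by adding one index. This gives

$$F_i(u)-\min_{i'\in P}F_{i'}(u)\le\ell_{m-1}(u,v),\qquad \max_{l'\notin P}F_{l'}(u)-F_l(u)\le\ell_{m+1}(u,v).$$

Hence $F_i(u)-F_l(u)-\gamma_P(u)\le\ell_{m-1}(u,v)+\ell_{m+1}(u,v)$. Summing over the arcs shows that these vertices contribute at most $2K(R)$, which proves (2).

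Now fix $P$, and let $U$ be the set of inner vertices that can reach $Z_P$, including $Z_P$ itself. No arc enters $U$ from an inner vertex outside it. Therefore $\sum_{v\in U}\eta_P(v)$ is the sum of $\gamma_P(u)$ over the arcs $(u,v)$ leaving $U$. Since $N$ is acyclic and $Z_P$ is an antichain, every arc out of $Z_P$ leaves $U$. So $\sum_{v\in Z_P}\gamma_P(v)\le\sum_v\eta_P(v)^+$, and (2) completes the proof. □

## 4 MAX-EQ-FLOW is Hard to Approximate at Every Width

As in [8], we reduce from the following NP-complete problem [5].

**Definition 7 (X3C).**
*Instance:* A non-empty set $X$ and a family $\mathcal C$ of triples whose union is $X$.
*Question:* Is there a subfamily of $\mathcal C$ that partitions $X$?

Every source arc must be able to carry $W$ full batches, so capacities on single source arcs cannot encode a Boolean choice. We encode the choices in residues instead. A non-zero residue is copied to so many source arcs that together they exhaust a shared capacity. Fractions of a batch then become usable exactly when an exact cover exists.

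Whole batches are kept few by constraints (d) and (d′) below. Constraint (d′) follows the integrality gap example of [1]. The mixture of small and large coefficients in (d) resembles the width-one hardness construction of [2]. Here these coefficients must be realized without increasing the thickness, and cycles make this possible.

**Theorem 3.** *Let $(X,\mathcal C)$ be an instance of X3C. Let $W\ge1$, $w\in\{W,W+1\}$, $q\ge2$ and $g\ge w$ be integers, and let $r\ge qW|\mathcal C|+|X|$ be a multiple of $g$. Put*

$$K_0=q\left(q+6+\binom{g-1}{w-1}\right).$$

*In time polynomial in $r$ and $K_0$, one can construct a network of width $W$ with $r$ source arcs, each of thickness $K_0$, such that:*

1. *if there is an exact cover, then $\mathrm{OPT}\ge(1-1/q)\,K_0\,(r-qW|\mathcal C|)$;*
2. *if there is none, then $\mathrm{OPT}\le K_0Wr/g$.*

*The network is acyclic if $w=W+1$.*

*Proof:* We first describe a system in $r$ integer variables $\xi_1,\dots,\xi_r\in[0,qW]$, and then realize it by a network.

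**The system.** The variables are divided into *classes*. Each triple $T\in\mathcal C$ has a class of $qW$ variables $\sigma_{T,1},\dots,\sigma_{T,qW}$. The remaining variables form the *payload* class, and each $x\in X$ is assigned its own payload variable $\zeta_x$. Every class has at least two variables.

Independently of the classes, partition the variables into $r/g$ *groups* of size $g$. Write $\xi(E)$ for the sum of the variables in a set $E$, and let $M=gq$. The constraints are:

- **(a)** $\xi+(q-1)\xi'\equiv0\pmod q$ for every two consecutive variables $\xi,\xi'$ of a class;
- **(b)** $\zeta_x+\sum_{T\ni x}\sigma_{T,1}\equiv0\pmod q$ for every $x\in X$;
- **(c)** $\sum_{T\ni x}\sum_{h=1}^{qW}\sigma_{T,h}\le qW$ for every $x\in X$.

In addition, for every group $B$ and every $w$-subset $E$ of $B$, we require:

- **(d)** $\xi(B)+M\,\xi(E)\le(M+1)qW$, if $w=W$;
- **(d′)** $\xi(E)\le q(W+1)-1$, if $w=W+1$.

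**The network.** Put $\mu=\binom{g-1}{w-1}$ and $D=q+6+\mu$, so that $K_0=qD$. The $i$-th source arc has capacity $WK_0$ and leads to a vertex of out-degree $D$. We identify $\xi_i$ with the flow on each of these $D$ arcs, and call them the *copies* of $\xi_i$. The source arc then carries $D\xi_i$.

Each constraint of type (a), (b), (c) or (d′) gets a vertex, which receives as many copies of each variable as its coefficient. For a congruence, this vertex has $q$ arcs to $t$, so integrality enforces the congruence. For an inequality, it has one arc to $t$, whose capacity is the right-hand side.

For (d), each group $B$ gets a *hub* $v_0$ with one arc to $t$. For each $w$-subset $E$ of $B$, attach to the hub a new path $v_0,v_1,\dots,v_L$ of length $L=\mu M$, with arcs in both directions between consecutive vertices. The end $v_L$ receives one copy of each variable of $E$. Along this path, (1) reads

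$$f(v_L)=f(v_{L-1})+\xi(E),\qquad 2f(v_k)=f(v_{k-1})+f(v_{k+1})\quad(0<k<L).$$

Thus $f(v_k)=f(v_0)+k\,\xi(E)$. At the hub, (1) then gives $f(v_0)=\sum_E\xi(E)=\mu\,\xi(B)$. All these flows are integral whenever $\xi$ is, and

$$f(v_L)=\mu\big(\xi(B)+M\,\xi(E)\big).$$

We enforce (d) by giving the arc leaving $v_L$ the capacity $\mu(M+1)qW$.

A variable needs at most $q$ copies for (a), three each for (b) and (c), and $\mu$ for (d) or (d′). Unused copies go to $t$, and parallel arcs may be subdivided. Every capacity not yet specified is set to the flow that its arc carries when all $\xi_i=qW$, so it imposes no further restriction.

The feasible equal-flows now correspond exactly to the solutions of the system, and the value of a solution is $D\sum_i\xi_i$.

Suppose that only $\xi_i$ is non-zero. It occurs in some constraint (a) with a coefficient prime to $q$, so the flow is integral exactly when $\xi_i$ is a multiple of $q$. Hence $K_i=qD=K_0$. The choice $\xi_i=qW$ satisfies every inequality and saturates the source arc. Hence the width is $W$.

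*Claim:* If there is an exact cover, then $\mathrm{OPT}\ge D(q-1)(r-qW|\mathcal C|)$.

*Proof:* Set the payload variables to $q-1$. Set the variables of a triple to 1 if it lies in the cover, and to 0 otherwise. Then (a), (b) and (c) hold. All variables are at most $q-1$, which gives (d′). It also gives (d), since $(q-1)(g+MW)\le M+(q-1)MW\le qMW$.

*Claim:* If there is no exact cover, then $\mathrm{OPT}\le DqWr/g$.

*Proof:* Take any solution. By (a), the variables of a class are congruent modulo $q$. Call the class *active* if their residue is non-zero. The variables of an active triple sum to at least $qW$. So by (c), every $x$ lies in at most one active triple.

If the payload were active, then by (b) every $x$ would also lie in at least one active triple, and the active triples would form an exact cover. So the payload is inactive. Each constraint (b) now has at most one term with non-zero residue, and therefore has none. Thus no class is active, and $\xi=qy$ for an integer vector $y$.

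Suppose that $y(B)\ge W+1$ for some group $B$. The set $E$ of its $w$ largest variables has $y(E)\ge w$, because either all of them are positive or $y(E)=y(B)$. If $w=W+1$, this violates (d′). If $w=W$, then $y(B)+My(E)>(M+1)W$, which violates (d). So $\xi(B)\le qW$ for each of the $r/g$ groups. □

**Corollary 1.** *Fix $W\ge1$ and $0<\varepsilon<1$. Approximating MAX-EQ-FLOW within $(1-\varepsilon)r/W$ is NP-hard on acyclic networks of width $W$ whose source arcs all have the same thickness. If $W=1$ and cycles are allowed, it remains NP-hard when this common thickness is a constant of order $1/\varepsilon^2$.*

*Proof:* Take $q=\lceil3/\varepsilon\rceil$ and $g=r=q^2W|\mathcal C|+|X|$. The two bounds of Theorem 3 differ by a factor of at least $(1-1/q)^2r/W>(1-\varepsilon)r/W$. With $w=W+1$, the network is acyclic and $K_0$ is polynomial in $r$. With $w=W=1$, we have $K_0=q(q+7)$. □

**Corollary 2.** *Fix positive integers $W$ and $K$. On networks of width $W$ and thickness at most $K$, it is NP-hard to approximate MAX-EQ-FLOW within the following ratios, whenever they are at least 1:*

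1. *$K^{1/W}/200$, even for acyclic networks;*
2. *$K^{1/(W-1)}/200$, for general networks with $W\ge2$.*

*Proof:* Take $w=W+1$ in the first case and $w=W$ in the second. Put $k=w-1\ge W/2$ and $q=2$. Let $g$ be the largest integer with $\binom{g-1}{k}\le K/18$. As $K\ge200$, we have $g\ge w$ and $K_0\le18\binom{g-1}{k}\le K$.

By the maximality of $g$, we have $(eg/k)^k\ge\binom gk>K/18$, and so $g>kK^{1/k}/(18e)$. Let $r$ be the least multiple of $g$ that is at least $200W|\mathcal C|+|X|$. The two bounds of Theorem 3 then differ by a factor of at least

$$\frac{0.99\,g}{2W}>\frac{0.99\,K^{1/k}}{72e}>\frac{K^{1/k}}{200}.\qquad\square$$

A randomized algorithm with the ratio of either corollary would, on an instance with an exact cover, exceed the second bound of Theorem 3 with inverse-polynomial probability. Such an algorithm would therefore imply NP = RP.

## 5 Approximating MAX-EQ-FLOW up to the Threshold

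### 5.1 Linear Programming Formulation

Every fractional equal-flow is a non-negative combination of the $F_i$. As in [8], $\mathrm{OPT}$ is therefore at most

$$\mathrm{LP}=\max\Big\{\sum_iK_iy_i\ :\ y\ge0,\ \ \sum_iy_iF_i(v)\le c(v)\text{ for all inner }v\Big\}.$$

Let $y^*$ be an optimal solution. From now on, $y_i=y_i^*-\lfloor y_i^*\rfloor$ denotes its fractional parts, and $Y=\sum_iK_iy_i$. The *rounded-down flow* $\sum_i\lfloor y_i^*\rfloor F_i$ is a feasible equal-flow of value $\mathrm{LP}-Y$.

**Observation 4.** *For $W\ge1$, the ratio $1+r/W$ is attainable in deterministic polynomial time.*

*Proof:* Return the better of the rounded-down flow and $WF_i$, where $K_i=K$. The value obtained is at least $\mathrm{LP}-rK$ and at least $WK$. □

This matches Corollary 1. It remains to match Corollary 2.

### 5.2 Algorithm

Put $w=W+1$ if $N$ is acyclic and $w=W$ otherwise, and assume that $w\ge2$. The algorithm uses sampling followed by alteration, as do those of [1,2,4]. It has a parameter $p\le10^{-5}$.

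1. Form $R$ by including each index $i$ independently with probability $y_i$.
2. Form $S$ by keeping each member of $R$ independently with probability $p$.
3. *Reject* $i\in S$ if some inner vertex $v$ satisfies $\sum_{l\in S}\min\{F_l(v),F_i(v)\}>c(v)$.
4. Add up the flows $F_i$ of the members of $S$ that are not rejected. Return the better of this sum and the rounded-down flow.

The sum in Step 4 is feasible. To see this at a vertex $v$, apply the test of Step 3 to the surviving index with the largest load at $v$.

The set $R$ serves only the analysis, which is a two-stage sampling argument in the tradition of [3,6].

**Definition 8 (Overloaded Index).** An index $i\in S$ is *overloaded* if there are an inner vertex $v$ and a real number $a$ with $0<a\le F_i(v)$ such that

$$\sum_{l\in S}\min\{F_l(v),a\}\ge\max\{wa,\ c(v)/2\}.$$

For each overloaded index, fix such a pair $(v,a)$. For each rejected index that is not overloaded, fix a vertex $v$ that causes its rejection. We make these choices as a function of $S$ alone, and call $v$ the *witness* of the index. The index is *typical* if its witness satisfies

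$$\sum_{l\in R\setminus S}F_l(v)\le2c(v).\tag{3}$$

**Observation 5.** *Given $S$, each overloaded or rejected index is typical with probability at least $1/2$.*

*Proof:* Given $S$, an index $l\notin S$ lies in $R$ with probability $y_l(1-p)/(1-py_l)\le y_l$. So the left side of (3) has conditional expectation at most $c(v)$. Apply Markov's inequality. □

**Lemma 2.** *The expected number of overloaded indices is at most $(\beta_1p)^wY$, where $\beta_1$ is an absolute constant.*

*Proof:* Let $\delta=1/\ln(1/p)$. For a level pair $(P,Q)$ of $R$ with $|P|\le10w$, write $j=|P\cap S|$ and $b=w-j$. Call the pair *crowded* if either

- **(I)** $P=Q$ and $b\le\delta w$, or
- **(II)** $|Q|>10w$, $b>\delta w$ and $|(Q\setminus P)\cap S|\ge b|Q|/(5w)$.

*Claim:* Every typical overloaded index $i$ lies in $Q$ for some crowded pair $(P,Q)$.

*Proof:* Let $(v,a)$ be the pair fixed for $i$. For $0<\theta\le a$, let $Q_\theta=\{l\in R:F_l(v)\ge\theta\}$. Each of these sets contains $i$. The average of $|Q_\theta\cap S|$ over $\theta\in(0,a]$ is

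$$\lambda=\frac1a\sum_{l\in S}\min\{F_l(v),a\}\ge w.$$

Since $c(v)\le2a\lambda$, inequality (3) shows that the average of $|Q_\theta|$ is at most $5\lambda$.

Let $P$ be the largest $Q_\theta$ with at most $10w$ members, or the empty set if there is none. If $b\le\delta w$, then $P$ is non-empty, so it contains $i$, and $(P,P)$ satisfies (I).

Otherwise, suppose that no pair $(P,Q_\theta)$ satisfies (II). Then

$$|Q_\theta\cap S|<j+\frac{b\,|Q_\theta|}{5w}$$

for all $\theta\in(0,a]$. For $|Q_\theta|\le10w$ this holds because $Q_\theta\subseteq P$ and $b>0$. Averaging gives $\lambda<j+b\lambda/w\le(j+b)\lambda/w=\lambda$, a contradiction. This proves the claim.

Now condition on $R$, and fix a level pair with $|P|=m\le10w$ and $|Q|=n$. The probability of (I) is at most

$$2^mp^{(1-\delta)w}\le(2^{10}ep)^w.$$

For (II), fix $j$ with $b=w-j>\delta w$, so that $b\ge1$. The probability that $|P\cap S|=j$ is at most $\binom mjp^j$. Put $\rho=bn/(5w)$. By the Chernoff bound, the independent event $|(Q\setminus P)\cap S|\ge\rho$ has probability at most

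$$\Big(\frac{enp}{\rho}\Big)^{\rho}\le\big(5ep\ln(1/p)\big)^{\rho}\le p^{\rho/2}=p^{bn/(10w)}\le p^{\,b}\,p^{\,n/(10w)-1}.$$

The second inequality uses $p\le10^{-5}$, and the last uses $b\ge1$ and $n>10w$. Summing over $j$, the probability of (II) is at most $(2^{10}p)^w\,p^{\,n/(10w)-1}$. Splitting the range of $n$ into blocks of length $10w$ gives

$$\sum_{n>10w}n\,p^{\,n/(10w)-1}\le(10w)^2\sum_{h\ge1}(h+1)p^{h-1}\le3(10w)^2.$$

By Theorem 1, there are at most $2K(R)$ level pairs for each $(m,n)$. So, given $R$, the expected sum of $|Q|$ over all crowded pairs is at most

$$2K(R)\,(10w)^2\big(e^w+3(10w+1)\big)\,(2^{10}p)^w.$$

The expectation of $K(R)$ is $Y$. The lemma follows from the claim and Observation 5. □

**Lemma 3.** *The expected number of indices that are rejected but not overloaded is at most $(\beta_2p)^wY$, where $\beta_2$ is an absolute constant.*

*Proof:* Let $i$ be such an index, with witness $v$, and let $a=F_i(v)$. Rejection forces $a\ge1$. Write $G(x)=\sum_{l\in S}\min\{F_l(v),x\}$. Then

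$$G(a)>c(v)\ge Wa.$$

If $w=W$, this would make $i$ overloaded. So we may assume that $N$ is acyclic and $w=W+1$.

We have $G(a/2)\ge G(a)/2>c(v)/2$. As $i$ is not overloaded, it follows that $G(a/2)<wa/2$. We draw three conclusions.

1. At least $W$ members of $S$, among them $i$, have load above $a/2$ at $v$. Indeed, $G(a)-G(a/2)>(W-1)a/2$. Only such members contribute to this difference, and each contributes at most $a/2$.
2. At least $W+1$ members of $S$ have positive load at $v$, because $G(a)>Wa$.
3. If $i$ is typical, then $\sum_{l\in R}\min\{F_l(v),a\}<3wa$. This follows from (3) and $c(v)<G(a)<wa$.

Assume that $i$ is typical. For any inner vertex $u$, write $\operatorname{supp}(u)=\{l\in R:F_l(u)>0\}$. Loads are integers, so the third conclusion gives $|\operatorname{supp}(v)|<3wa$. It also shows that fewer than $12w$ members of $R$ have load above $a/4$ at $v$.

These loads cut the interval $[a/4,a/2]$ into at most $12w$ pieces, one of which has length at least $a/(48w)$. Let $P$ be the level set whose threshold is the upper end of that piece. Then $P$ contains every member of $R$ with load above $a/2$, its size is less than $12w$, and $\gamma_P(v)\ge a/(48w)$. Consequently,

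$$|\operatorname{supp}(v)|\le144w^2\,\gamma_P(v).\tag{4}$$

For any non-empty $P\subseteq R$, let $H_P$ be the set of inner vertices satisfying (4), and let $U_P$ be the union of their supports. Call a $w$-subset of $R$ *critical* if, for some $P$ with $|P|<12w$, it consists of $W$ members of $P$ and one further member of $U_P$. This notion depends only on $R$. By the first two conclusions, $i$ belongs to a critical set contained in $S$.

It remains to count the critical sets. Let $Z_P$ consist of the vertices of $H_P$ that reach no other vertex of $H_P$. This is an antichain, and by acyclicity every vertex of $H_P$ reaches it. By (1), supports can only grow along arcs between inner vertices. So $U_P$ is the union of the supports of the vertices of $Z_P$. For each $m$, inequality (4) and Theorem 2 now give

$$\sum_{|P|=m}|U_P|\le144w^2\sum_{|P|=m}\ \sum_{u\in Z_P}\gamma_P(u)\le432w^2K(R).$$

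Hence there are at most $12w\cdot2^{12w}\cdot432w^2K(R)$ critical sets. Each has $w$ members and, given $R$, is contained in $S$ with probability $p^w$. Taking the expectation over $R$ and using Observation 5 proves the lemma. □

**Theorem 6.** *There is a randomized polynomial-time algorithm for MAX-EQ-FLOW with ratio $O(K^{1/W})$ on acyclic networks of width $W\ge1$, and ratio $O(K^{1/(W-1)})$ on all networks of width $W\ge2$. The constants are absolute.*

*Proof:* Let $\beta=\max\{\beta_1+\beta_2,10^3\}$. By Lemmas 2 and 3, the expected number of rejected indices is at most $(\beta p)^wY$. Each rejection loses a value of at most $K$. So the sum formed in Step 4 has expected value at least

$$pY-K(\beta p)^wY.$$

Let $p$ be the largest power of 2 not exceeding $K^{-1/(w-1)}/(2\beta^2)$. Then $p\le10^{-5}$ and

$$K(\beta p)^w\le\beta p\,(2\beta)^{-(w-1)}\le p/2.$$

The expected value of the output is therefore at least

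$$\max\{\mathrm{LP}-Y,\ pY/2\}\ge p\,\mathrm{LP}/4\ge \frac{\mathrm{OPT}}{16\beta^2K^{1/(w-1)}}.\qquad\square$$

Corollary 2 and Theorem 6 together give the threshold.

**Corollary 3.** *Unless NP = RP, the best ratio attainable in randomized polynomial time on networks of width $W$ and thickness at most $K$ is $\Theta(K^{1/W})$ in the acyclic case with $W\ge1$, and $\Theta(K^{1/(W-1)})$ in the general case with $W\ge2$.*

## 6 Conclusion

At every fixed width $W\ge1$, a guarantee for MAX-EQ-FLOW stated in terms of the source degree alone must be linear in it, unless P = NP. In acyclic networks, and in all networks of width at least 2, thickness gives a guarantee that does not depend on the size of the network and is optimal up to an absolute constant. In particular, a width of $2+\log_2K$ suffices for a constant ratio. We have not tried to optimize the constants, and those of Theorem 6 are large. Finding the right constants, and attaining the same ratios deterministically, remain open.
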